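# From Hops to Layers: The Worst-Case Depth of Egonet GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

GNN-AK updates each node by running a base GNN on its $k$-hop egonet. Its idealization, Subgraph-1-WL, replaces the base GNN by an injective hash of the rooted egonet. One iteration of this test simulates $k$ iterations of 1-WL, so one might expect $O(n/k)$ layers to suffice on $n$-node graphs. We show that they do not. On connected graphs, for every $k\le n/\log n$, the worst-case number of iterations that the test needs is
$$\Theta\Big(\min\Big\{n,\ \frac nk\log\frac{2n}k\Big\}\Big).$$
In particular, raising the radius from $1$ to $\log n$ saves only a constant factor. The lower bound holds for all $k\le n$, on graphs of degree at most four with seven node labels. It applies to GNN-AK and GNN-AK$^+$ with any deterministic equivariant base GNN, although a deep enough GNN-AK$^+$ with a one-layer base separates the same graphs. The upper bound assumes an injective hash and allows arbitrary degrees and labels.

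## 1 Introduction

Message passing neural networks (MPNNs) are no more expressive than the 1-WL test. Zhao et al. (2022) overcome this limit by letting each layer encode a whole $k$-hop egonet with a base GNN. Their framework, GNN-AK, has three resources: the strength of the base GNN, the radius $k$, and the number $L$ of outer layers.

Their theory addresses the first two. Their sufficient condition for separating two graphs (Proposition 1) uses a single iteration, and their impossibility result (Theorem 4) concerns graphs that are never separated. Yet they present repeated iteration as what sets their method apart from Nested GNNs, and their ablations trade outer layers against base layers. This leaves a basic question: **how many outer layers can a larger radius and a better base GNN save?**

The natural guess is a factor of $k$. With an injective hash, $\lceil n/k\rceil$ iterations separate every pair that 1-WL separates, and paths require $\Omega(n/k)$. For the full power of the test, however, the only upper bound we know of is the trivial one, $n$.

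**Present Work.** We improve both bounds until they meet. Throughout, $\log$ has base two and
$$\Phi(n,k)=\min\{n,\ (n/k)\log(2n/k)\}.$$

- **A lower bound for every base GNN.** For all $k\le n$ we construct bounded-degree graphs that GNN-AK$^+$ can separate, but only with $\Omega(\Phi(n,k))$ outer layers. No deterministic equivariant base GNN avoids this, whatever its width, depth or order.
- **An upper bound for the ideal encoder.** With an injective hash, $O((n/k)\log(2n/k)+\log n)$ iterations exhaust the power of Subgraph-1-WL on every connected graph. The same holds when context encodings are added.
- **A tight trade-off.** The two bounds agree up to constants for $k\le n/\log n$. Sublinear depth suffices for the ideal test exactly when $k/\log n\to\infty$. At $k\approx\log n$, the total number of hops $kL$ must reach order $n\log n$, more than the diameter of any connected $n$-node graph.

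## 2 Related Work

**Egonet models.** Zhang & Li (2021) encode each rooted subgraph once. Papp & Wattenhofer (2022) use exact egonet types as initial features of an MPNN. Chen et al. (2025) study the iterated test on graphs with bounded cycle lengths. Frasca et al. (2022) and Zhang et al. (2023) compare subgraph GNNs with the WL hierarchy, and Soeteman & ten Cate (2025) study radius and nesting depth. Feng et al. (2022) and Abboud et al. (2022) analyze aggregation by distance. These works concern which graphs can be separated. We ask how many iterations separation takes.

**Iteration numbers.** 1-WL can need $n-1$ iterations (Kiefer & McKay, 2020). Folklore 2-WL needs $\Theta(n)$ in the worst case (Fürer, 2001; Döring & Neuen, 2026), and higher dimensions can need superlinearly many (Grohe et al., 2023). The closest GNN result is the linear depth bound of Gai et al. (2025) for spectral invariant GNNs. These lower bounds exploit the limited power of a particular update rule, whereas our update solves graph isomorphism on each egonet. Loukas (2020) trades depth against width, while our bounds allow unlimited width.

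**Borrowed ideas.** Our construction uses the parity gadgets of Cai et al. (1992), chained as in Fürer (2001) and Gai et al. (2025). It avoids short cycles greedily, in the manner of Erdős & Sachs (1963). Sharing variables to shrink a hard instance is in the spirit of Berkholz & Nordström (2016). Our upper bound uses Hopcroft's (1971) smaller-half argument, the subgroup chain bound of Cameron et al. (1989), and exponential weights as in low-diameter decompositions (Linial & Saks, 1993; Miller et al., 2013). Lichter et al. (2019) earlier bounded WL iterations through chains of algebras.

## 3 General Framework and Theory

Graphs are finite, simple and node-labeled. We write $d$ for distance and $\mathcal N_k(v)=\{u:d(u,v)\le k\}$. The color of $v$ at iteration $t$ is $c^{(t)}_v$, and $c^{(0)}_v$ is its label. The subgraph induced on $S$ and colored by $c^{(t)}$ is $G^{(t)}[S]$. Finally, $\mathrm{tp}(F;u,v)$ is the isomorphism type of a colored graph $F$ with the listed nodes marked in order.

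Two observations explain the form of $\Phi$.

**Insight 1: Long inferences can share nodes.** Detecting a parity around a cycle of length about $k$ can take a whole iteration. Only $O(n/k)$ such cycles fit disjointly in a graph. But for $k\approx\log n$, linearly many can share the edges of binary trees without creating shortcuts.

**Insight 2: Boundaries pay for iterations.** A region that fits inside an egonet learns something new only through its boundary. A boundary of $b$ nodes can lose symmetry only $O(b)$ times, and regions of total boundary $O(\Phi)$ suffice to cover the graph.

### 3.1 From Radius to Depth

**Definition 3.1 (Three tests of radius $k$).**
$$
\begin{aligned}
\text{Distance-1-WL:}\quad &c^{(t+1)}_v=\{\!\{(d(v,u),c^{(t)}_u): u\in\mathcal N_k(v)\}\!\},\\
\text{Subgraph-1-WL:}\quad &c^{(t+1)}_v=\mathrm{tp}\big(G^{(t)}[\mathcal N_k(v)];v\big),\\
\text{Subgraph-1-WL}^+\text{:}\quad &c^{(t+1)}_v=\{\!\{\mathrm{tp}\big(G^{(t)}[\mathcal N_k(u)];u,v\big):u\in\mathcal N_k(v)\}\!\}.
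\end{aligned}
$$
A test *separates* two graphs at iteration $t$ if their histograms of $c^{(t)}$ differ. It *stabilizes* on $G$ at the least $T$ for which $c^{(T)}$ and $c^{(T+1)}$ give the same partition.

The second test is that of Zhao et al., with the hash applied to the rooted egonet. The third adds an ideal context encoding. By induction on $t$, each test refines the preceding one at every iteration, and Subgraph-1-WL of radius $2k$ refines all three.

We consider GNN-AK and GNN-AK$^+$ with all $k$-hop egonets and a deterministic, permutation-equivariant base GNN. The embedding of $v$ inside the egonet of $u$ depends only on the type of that attributed egonet with $u,v$ marked. So does the distance-to-centroid feature. Hence the output at $v$ after $L$ outer layers is a function of its Subgraph-1-WL$^+$ color $c^{(L)}_v$.

**Definition 3.2 (Worst-case depth).** For a test of radius $k$, let $L(n,k)$ be the least $L$ such that any two connected graphs with at most $n$ nodes that the test ever separates are separated at iteration $L$.

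### 3.2 Theory: Depth Analysis

**Theorem 1.** *There is a constant $\beta>0$ with the following property. For all $n\ge3$ and $1\le k\le n$, there are connected graphs $G_0,G_1$ with at most $n$ nodes, degree at most four and at most seven labels such that:*

*(a) Distance-1-WL of radius $k$ separates them;*

*(b) Subgraph-1-WL of radius $2k$ does not separate them at any iteration $t\le\beta\,\Phi(n,k)$.*

Section 4 gives the construction and Appendix A.2 the proof.

**Corollary 1.1.** *No GNN-AK or GNN-AK$^+$ as in Section 3.1 with at most $\beta\,\Phi(n,k)$ outer layers separates $G_0$ and $G_1$. Some deeper GNN-AK$^+$ with a one-layer MPNN base does.*

The first claim follows from (b). For the second, let the base output an injective code of a node's input embedding and distance to the centroid. Keep the gating constant and use injective pooling. This network simulates Distance-1-WL.

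**Theorem 2.** *Let $1\le k\le n$, and let $G$ be connected with at most $n$ nodes. Subgraph-1-WL and Subgraph-1-WL$^+$ of radius $k$ each stabilize on $G$ at an iteration $T<n$ with*
$$T=O\Big(\frac nk\log\frac{2n}k+\log n\Big).$$
*If the test ever separates $G$ from another graph, it does so at iteration $T+1$.*

Section 5 gives the two main lemmas and Appendix A.5 the proof. When $k\le n/\log n$, the term $\log n$ is at most $n/k$, so the theorems match.

**Corollary 2.1.** *For Subgraph-1-WL and Subgraph-1-WL$^+$, $L(n,k)=\Theta(\Phi(n,k))$ uniformly over $n\ge 3$ and $1\le k\le n/\log n$.*

## 4 Concrete Realization of the Hard Pair

Assume $k\ge8$ and $n/k\ge2^{130}$. In the other cases $\Phi=O(n/k)$ and paths suffice (Appendix A.2).

**Parameters.** Set
$$h=\min\Big\{\Big\lfloor \frac k4\Big\rfloor-1,\ \Big\lfloor\frac{\log(n/k)}{130}\Big\rfloor\Big\}\ge 1,\qquad \sigma=2h+2,\qquad \ell=\Big\lfloor \frac k\sigma\Big\rfloor\ge2,\qquad g=60h.$$
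Let $M$ be the largest power of two with $24M\ell\le n$, and put $m=M/4$ and $N=4^{g+1}$. We have $M>n\sigma/(48k)\ge 2^{130h}/12$ and $h=\Omega(\min\{k,\log(2n/k)\})$. Therefore
$$\sigma\ell\le k<\tfrac32\sigma\ell,\qquad M\ge6N,\qquad m=\Omega(\Phi(n,k)).\tag{1}$$
Every graph below has degree at most four, so each ball of radius $g$ has at most $N$ nodes.

**The base graph.** We build it in four steps.

1. *Join leaves.* Start with disjoint complete binary trees of depth $h$ having $M$ leaves in total. While two unused leaves are at distance greater than $g$, join them through a new node, called a *gate*. At most $N$ leaves remain unused. The resulting graph $Y$ has at least $(M-N)/2\ge m+N$ gates and no cycle of length at most $g$. Each gate joins two different trees.

2. *Mirror.* Take copies $Y^+,Y^-$ of $Y$ and identify corresponding tree roots. A tree and its mirror image together form a *spindle*, which is again a tree. Each gate $e$ has copies $e^+,e^-$ attached to the same two spindles.

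3. *Add wires.* Choose distinct gates $e_1,\dots,e_m$ of $Y$ in turn. Given $e_i$, choose $e_{i+1}$ so that $e_{i+1}^+$ is currently at distance greater than $g$ from $e_i^-$. Add the *wire* $w_i=e_i^-e_{i+1}^+$. The choice is possible because more than $N$ gates remain. Finally, add a wire $w_0$ from a new node $p_{\rm start}$ to $e_1^+$, and a wire $w_m$ from $e_m^-$ to a new node $p_{\rm end}$.

4. *Trim and subdivide.* Delete the unchosen gates, then the spindles that meet no gate. Call the result $B_0$. Replace each edge by a path of length $\ell$ to obtain $B$.

In $B$, a wire means the whole subdivided path, including its ends. Thus $e_i^+$ lies on $w_{i-1}$ and $e_i^-$ lies on $w_i$. The spindles of $B$ are the trees left after removing all wire nodes. Each gate $p$ has two spindle neighbors $p_1,p_2$ and one wire neighbor $p_3$. We order the two spindles in the same way at $e_i^+$ and $e_i^-$.

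**Lemma 3.** *The graph $B$ has the following properties.*

*(P1) A cycle of length at most $4k+1$ uses no wire edge. For each $i$, it contains both or neither of $e_i^+,e_i^-$.*

*(P2) $d(e_i^+,e_i^-)=\sigma\ell\le k$. There are exactly two shortest paths, one through each adjacent spindle, and neither has a gate in its interior.*

*(P3) $d(e_i^+,e_{i+5}^-)>4k$ for $1\le i\le m-5$.*

See Appendix A.1 for the proof.

**The pair.** The graphs $G_0,G_1$ have the same nodes and edges.

- Over each non-gate $p\in B$ place two nodes $(p,a)$, $a\in\mathbb F_2$. For adjacent non-gates $p,q$, join $(p,a)$ to $(q,a)$.
- Over each gate $p$ place the four nodes $(p,a_1,a_2,a_3)$ with $a_1+a_2+a_3=0$. Join each to $(p_j,a_j)$ for $j=1,2,3$.

A node $v$ over a wire has a *wire bit* $z(v)$, namely $a$ or $a_3$.

In $G_\varepsilon$, label $(p_{\rm start},a)$ by $(\text{start},a)$ and $(p_{\rm end},a)$ by $(\text{end},a+\varepsilon)$. Label every other node "gate", "spindle" or "wire", according to whether it lies over a gate, a spindle node or an interior wire node.

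The degree is at most four. Since $B_0$ is connected and has fewer than $6M$ edges, $G_\varepsilon$ has at most $24M\ell\le n$ nodes. Every path of $B$ lifts from every node over its starting point, and any two nodes over one gate have a common neighbor. Hence $G_\varepsilon$ is connected.

## 5 Bounding the Depth: Patches and Anchors

Fix $G$ and one of the tests in Theorem 2. Assume $k\ge4$ and put $s=\lfloor k/4\rfloor$. The two lemmas below use only the following facts.

- **(U1)** $c^{(t+1)}_v$ determines $\mathrm{tp}(G^{(t)}[\mathcal N_k(v)];v)$.
- **(U2)** An automorphism of $G$ that preserves $c^{(t)}$ preserves all later colorings.

Let $[x]_t$ be the color class of $x$ at iteration $t$. Say that iteration $r$ *halves* $x$ if $|[x]_r|\le\frac12|[x]_{r-1}|$. Each iteration $1\le r\le T$ splits a class, so it halves some node. Fix such a node $x_r$.

### 5.1 Patches

Equally colored nodes may lie far apart, and an isomorphism of their egonets need not respect an arbitrary partition of $G$. We therefore use regions that such isomorphisms must preserve.

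**Definition 5.1.** For a set $\Pi$ of (distance, color) pairs, the *$\tau$-patch* at $u$ is
$$A_\Pi(u)=\{x\in\mathcal N_{2s}(u):(d(u,x),c^{(\tau)}_x)\in\Pi\}.$$
The boundary $\partial A$ of a set $A$ consists of its nodes that have a neighbor outside $A$.

**Lemma 4.** *Let $\tau\ge1$ and let $A$ be a $\tau$-patch at $u$. At most $3|\partial A|+2\log|[u]_\tau|$ iterations $r\ge\tau+2$ halve a node of $A$.*

See Appendix A.3 for the proof.

### 5.2 Anchors

Lemma 4 is strongest when the center has a small color class. Put
$$R=\lfloor 3n/s+2\log n\rfloor+3,\qquad \tau_0=R+\lceil n/k\rceil.$$
Call $u$ an *anchor* if $|[u]_{\tau_0}|\le2n/s$.

**Lemma 5.** *If $T\ge R$, then every ball $\mathcal N_s(v)$ contains at least $s/2$ anchors.*

See Appendix A.4 for the proof. Theorem 2 follows by covering $G$ fractionally with patches centered at anchors and summing Lemma 4.

## 6 Conclusion

On connected graphs and for $k\le n/\log n$, ideal egonet refinement has worst-case depth $\Theta(\min\{n,(n/k)\log(2n/k)\})$. No deterministic equivariant base GNN lets GNN-AK beat this order on our examples, which aggregation by distance alone eventually separates.

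The results are asymptotic, and the constant in the lower bound is far too small to predict benchmark behavior. Theorem 2 needs an injective hash and makes no claim about weaker encoders. For $k>n/\log n$, we do not know whether its additive $\log n$ term can be removed.

## References

- R. Abboud, R. Dimitrov, İ. Ceylan. Shortest path networks for graph property prediction. LoG, 2022.
- C. Berkholz, J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. LICS, 2016.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
- P. Cameron, R. Solomon, A. Turull. Chains of subgroups in symmetric groups. J. Algebra, 1989.
- Z. Chen, Q. Zhang, R. Wang. On the expressive power of subgraph graph neural networks for graphs with bounded cycles. arXiv:2502.03703, 2025.
- S. Döring, D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.
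- P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.
- J. Feng, Y. Chen, F. Li, A. Sarkar, M. Zhang. How powerful are K-hop message passing graph neural networks. NeurIPS, 2022.
- F. Frasca, B. Bevilacqua, M. Bronstein, H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. NeurIPS, 2022.
- M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. ICALP, 2001.
- J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. ICLR, 2025.
- M. Grohe, M. Lichter, D. Neuen, P. Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. FOCS, 2023.
- J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. Theory of Machines and Computations, 1971.
- S. Kiefer, B. McKay. The iteration number of colour refinement. ICALP, 2020.
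- M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS, 2019.
- N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica, 1993.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- G. Miller, R. Peng, S. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
- P. A. Papp, R. Wattenhofer. A theoretical comparison of graph neural network extensions. ICML, 2022.
- A. Soeteman, B. ten Cate. Logical expressiveness of graph neural networks with hierarchical node individualization. NeurIPS, 2025.
- B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. ICML, 2023.
- M. Zhang, P. Li. Nested graph neural networks. NeurIPS, 2021.
- L. Zhao, W. Jin, L. Akoglu, N. Shah. From stars to subgraphs: uplifting any GNN with local structure awareness. ICLR, 2022.

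## A Appendix

### A.1 Proof of Lemma 3

Consider a cycle of length at most $g$ in $B_0$. It contains no wire: the last wire added to it would have joined nodes at distance greater than $g$.

Fold $Y^+$ and $Y^-$ onto $Y$. The cycle becomes a closed walk of length at most $g$. Its edges form a tree, because $Y$ has no cycle this short. The walk therefore traverses each edge an even number of times. Each edge of $Y$ has exactly two copies, so the cycle uses both or neither. Since $4k+1\le6\sigma\ell\le g\ell$ by (1), this proves (P1).

Next assign *levels* in $B_0$. A tree node at depth $j$ in $Y^\pm$ has level $\pm j$, and a gate in $Y^\pm$ has level $\pm(h+1)$. A non-wire edge changes the level by exactly one. Crossing a wire forward, from $e_j^-$ to $e_{j+1}^+$, raises it by $\sigma$.

Let $r\in\{0,5\}$. There is a walk $P$ from $e_i^+$ to $e_{i+r}^-$ of length $(r+1)\sigma+r$ that alternately descends a spindle and crosses a wire forward. Let $Q$ be a shortest path with the same ends.

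The subgraph $P\cup Q$ has at most $2(6\sigma+5)\le g$ edges, so each wire in it is a bridge of it. Thus $Q$ has the same net number $r$ of forward wire crossings as $P$. The total level change is $-\sigma$, so the non-wire edges of $Q$ contribute $-(r+1)\sigma$. Hence $Q$ has at least $(r+1)\sigma$ non-wire edges.

For $r=5$, the distance in $B$ is at least $6\sigma\ell>4k$, which is (P3). For $r=0$, the path $Q$ has exactly $\sigma$ edges and descends at every step. It therefore meets no other gate and runs through one of the two adjacent spindles. This gives (P2). ∎

### A.2 Proof of Theorem 1

**The remaining parameter range.** Suppose $k<8$ or $n/k<2^{130}$, so that $\Phi\le131\,n/k$. Let $q=\lfloor(n-1)/2\rfloor$. Take a path on $2q+1$ nodes and mark either its center or a neighbor of its center. These labeled trees are non-isomorphic, so 1-WL separates them, and so does Distance-1-WL.

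Their multisets of rooted $r$-hop egonets agree for $r=0$. They also agree whenever $2r\le q-2$, since then no egonet contains both the mark and an end. At radius $2k$, the color $c^{(t)}_v$ depends only on the rooted $2kt$-hop egonet. Thus the graphs are not separated at any iteration $t\le n/(16k)$.

From now on, use the graphs of Section 4.

**Proof of (a).** Run Distance-1-WL on $G_0\sqcup G_1$ until it stabilizes. Call a set *visible* if it is a union of stable color classes. Any set defined by labels and by the numbers of nodes of visible sets at each distance up to $k$ is visible.

For a wire node $p\in B$, let $F(p,z)$ be the set of nodes over $p$ with wire bit $z$, in both graphs. We show that all these sets are visible, proceeding from $p_{\rm start}$ to $p_{\rm end}$. For $p_{\rm start}$ this follows from the labels.

*Along a wire.* Suppose $q$ follows $p$ on a wire. Then $F(q,z)$ consists of the neighbors of $F(p,z)$ that lie neither over a spindle nor over an earlier node of that wire. So it is visible.

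*From $e_i^+$ to $e_i^-$.* Let $y$ lie over a gate $p\ne e_i^+$ with $d(p,e_i^+)\le k$. The nodes over $e_i^+$ nearest to $y$ are the endpoints of the lifts, starting at $y$, of the shortest paths from $p$ to $e_i^+$.

If such a path has an interior gate, its lifts reach all four nodes, because either incoming bit at a gate is compatible with either outgoing bit. Otherwise its lifts reach exactly two nodes.

Suppose $y$ has exactly three nearest nodes. Then there are two distinct shortest paths without interior gates. Their union contains a cycle of length at most $2k$. This cycle contains a gate, since $B$ without its gates is a forest. By (P1) it contains both copies of that gate, which forces $p=e_i^-$.

Conversely, let $y=(e_i^-,a,b,z)$. By (P2) its nearest nodes over $e_i^+$ are
$$(e_i^+,a,b,z),\qquad(e_i^+,a,b+1,z+1),\qquad(e_i^+,a+1,b,z+1).$$
Therefore $F(e_i^-,z)$ is the set of gate-labeled nodes that have exactly three nearest nodes over $e_i^+$, at distance at most $k$, of which exactly one lies in $F(e_i^+,z)$. This set is visible.

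Finally, intersect $F(p_{\rm end},0)$ with the set of nodes labeled $(\text{end},0)$. This visible set has one node in $G_0$ and none in $G_1$, proving (a).

**Proof of (b).** For $2j<m$, define a coloring $\kappa_j$ of $G_0\sqcup G_1$. For $v\in G_\varepsilon$ over $p$, put
$$\kappa_j(v)=\begin{cases}(p,z(v))&\text{if }p\in w_l,\ l\le j,\\ (p,z(v)+\varepsilon)&\text{if }p\in w_l,\ l\ge m-j,\\ p&\text{otherwise.}\end{cases}$$
The two graphs have the same histogram of $\kappa_j$, and $\kappa_0$ determines the labels.

*Claim. If $2(j+6)<m$ and $\kappa_{j+6}(v)=\kappa_{j+6}(v')$, then there is a $\kappa_j$-preserving isomorphism between the rooted $2k$-hop egonets of $v$ and $v'$.*

Given the claim, induction shows that $c^{(t)}$ is a function of $\kappa_{6t}$ whenever $12t<m$. Together with (1), this proves (b).

To prove the claim, let $v\in G_\varepsilon$ and $v'\in G_{\varepsilon'}$ lie over $p$. Let $D$ be the ball of radius $2k$ around $p$ in $B$. Both egonets lie over $D$. It suffices to find a $\kappa_j$-preserving isomorphism between the subgraphs over $D$ that sends $v$ to $v'$.

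*Step 1: Shifts.* Call $\zeta=(\zeta_0,\dots,\zeta_m)\in\mathbb F_2^{m+1}$ *realizable* if the spindle nodes of $D$ can be given bits $\alpha$ such that:

- adjacent spindle nodes have equal bits;
- $\alpha(q_1)+\alpha(q_2)=\zeta_l$ whenever a gate $q\in w_l$ and both its spindle neighbors lie in $D$.

The realizable vectors form a subspace. A solution $(\alpha,\zeta)$ defines an automorphism of the unlabeled graph over $D$, which we call a *shift*. Over a spindle node $q$ it adds $\alpha(q)$, and over a non-gate of $w_l$ it adds $\zeta_l$. Over a gate $q\in w_l$ it adds a fixed zero-sum triple with third entry $\zeta_l$. The first and second entries are $\alpha(q_1)$ and $\alpha(q_2)$ whenever those are defined.

The solution $\alpha\equiv1$, $\zeta=0$ gives a shift that we call the *flip*. It preserves all wire bits. It exchanges the two nodes over any spindle node, and also any two distinct nodes over a gate that have the same wire bit.

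*Step 2: Realizable vectors.* The cycle space of $B[D]$ is spanned by the fundamental cycles of a breadth-first tree rooted at $p$. These have length at most $4k+1$. By (P1), each uses no wire edge and, for every $i$, uses all or none of the four non-wire edges at $e_i^+$ and $e_i^-$. Both properties survive symmetric differences, so every cycle of $B[D]$ has them.

Call $i$ *broken* if $D$ omits $e_i^+$ or $e_i^-$. Let $\zeta^{i}$ have entries $0$ for $l<i$ and $1$ for $l\ge i$. We show that $\zeta^i$ is realizable when $i$ is broken.

Each equation prescribes the sum of two bits. The system is therefore solvable if the right-hand sides sum to zero around every cycle. No cycle of $B[D]$ meets $e_i^+$ or $e_i^-$. For $i'\ne i$, a cycle meets both or neither of $e_{i'}^\pm$, and their contributions $\zeta^i_{i'-1}$ and $\zeta^i_{i'}$ cancel. So the system is solvable.

*Step 3: Choosing the shift.* By (P3), any six consecutive indices include a broken one. Choose broken indices
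$$i_1\in\{j+1,\dots,j+6\},\qquad i_2\in\{m-j-5,\dots,m-j\}.$$
Put $\delta=\varepsilon+\varepsilon'$. For either $\gamma\in\mathbb F_2$, the vector $\zeta=\gamma\zeta^{i_1}+(\gamma+\delta)\zeta^{i_2}$ is realizable, and
$$\zeta_l=\begin{cases}0&l<i_1,\\ \gamma&i_1\le l<i_2,\\ \delta&l\ge i_2.\end{cases}$$
Its shift, viewed as a map from $G_\varepsilon$ to $G_{\varepsilon'}$ over $D$, preserves $\kappa_j$.

Suppose $p\in w_l$, and choose $\gamma=z(v)+z(v')$. The equality $\kappa_{j+6}(v)=\kappa_{j+6}(v')$ gives $\gamma=0$ if $l<i_1$, and $\gamma=\delta$ if $l\ge i_2$. In every case $\zeta_l=\gamma$, so the image of $v$ has the wire bit of $v'$. If $p$ is a spindle node, choose $\gamma$ arbitrarily.

After composing with the flip if necessary, the shift sends $v$ to $v'$. ∎

**Remark.** The labels can be removed at a constant cost in size and degree. Replace the $j$-th label by $j$ pendant leaves, $1\le j\le7$. Distance-1-WL recovers the labels, and all shifts extend to the leaves.

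### A.3 Proof of Lemma 4

Write $A=A_\Pi(u)$. For $t\ge\tau$, let $I_t$ be the set of pairs $(u',\psi)$ such that $c^{(t)}_{u'}=c^{(t)}_u$ and
$$\psi:G^{(t)}[A]\to G^{(t)}[A_\Pi(u')]$$
is a color-preserving isomorphism. Let $U_t$ be the set of nodes $u'$ that occur, and let $\Gamma_t=\mathrm{Aut}(G^{(t)}[A])$. All three sets decrease with $t$, and
$$|I_t|=|U_t|\,|\Gamma_t|,\qquad u\in U_t\subseteq[u]_\tau.\tag{2}$$

**The group shrinks at most $\frac32|\partial A|$ times.** Since $\tau\ge1$, colors determine degrees in $G$. Hence $\Gamma_\tau$ permutes $\partial A$. Let $K$ be the kernel of this action.

Extending an element of $K$ by the identity outside $A$ gives an automorphism of $G$ that preserves $c^{(\tau)}$. By (U2), $K\le\Gamma_t$ for all $t\ge\tau$. Thus the groups $\Gamma_t/K$ form a descending chain in $\mathrm{Sym}(\partial A)$. By Cameron et al. (1989), a chain of subgroups of the symmetric group on $b$ points has at most $3b/2$ strict inclusions.

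**Halving a node halves $I$.** For $x\in A$, define
$$\nu_t(y)=|\{(u',\psi)\in I_t:\psi(x)=y\}|.$$
We claim that $\nu_t$ is constant on each class of $c^{(t+1)}$. Let $y,y'$ have the same color at iteration $t+1$. By (U1), there is a $c^{(t)}$-preserving isomorphism $\varphi$ between their rooted $k$-hop egonets.

Suppose $(u',\psi)$ is counted by $\nu_t(y)$. Then $d(u',y)\le2s$, and hence $d(\varphi(u'),y')\le2s$. Because $4s\le k$, every path of length at most $2s$ from $u'$ or $\varphi(u')$ stays in the corresponding egonet. So $\varphi$ maps $\mathcal N_{2s}(u')$ onto $\mathcal N_{2s}(\varphi(u'))$, preserving colors and distances from the center. In particular, it maps $A_\Pi(u')$ onto $A_\Pi(\varphi(u'))$.

Thus $(u',\psi)\mapsto(\varphi(u'),\varphi\circ\psi)$ is an injection into the pairs counted by $\nu_t(y')$. Symmetry proves the claim.

Now suppose iteration $r\ge\tau+2$ halves $x$. Each pair in $I_r$ belongs to $I_{r-2}$ and sends $x$ into $[x]_r$. Therefore
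$$|I_r|\le\nu_{r-2}(x)\,|[x]_r|\le\tfrac12\,\nu_{r-2}(x)\,|[x]_{r-1}|\le\tfrac12|I_{r-2}|.$$

**Counting.** By (2), each such $r$ satisfies $\Gamma_r\ne\Gamma_{r-2}$ or $|U_r|\le\frac12|U_{r-2}|$. Among iterations of one parity, this happens at most $\frac32|\partial A|+\log|[u]_\tau|$ times. Summing over the two parities proves the lemma. ∎

### A.4 Proof of Lemma 5

Fix $v$. For some $j\in\{s,\dots,2s-1\}$, at most $n/s$ nodes lie at distance exactly $j$ from $v$. The set $A=\mathcal N_j(v)$ is then a $1$-patch with $|\partial A|\le n/s$.

We have $R-2>3n/s+2\log n$. By Lemma 4, some iteration $r\in\{3,\dots,R\}$ halves no node of $A$. Since $r\le T$, the class $X=[x_r]_r$ is defined, and iteration $r$ halves all its nodes. Hence $X$ misses $A$. As $G$ is connected, $s<d(v,X)\le n$.

By induction on $i$, the color $c^{(r+i)}_y$ determines whether $d(y,X)\le ik$, and if so its value. Indeed, by (U1) the next color determines the minimum of $d(y,y')+d(y',X)$ over those $y'\in\mathcal N_k(y)$ with $d(y',X)\le ik$. Consequently $c^{(\tau_0)}$ determines every node's distance to $X$.

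The first $s+1$ nodes of a shortest path from $v$ to $X$ thus have distinct colors at iteration $\tau_0$. Fewer than $s/2$ classes have more than $2n/s$ nodes. So at least $s/2$ of these nodes are anchors. ∎

### A.5 Proof of Theorem 2

Each iteration up to $T$ increases the number of classes, so $T<n$. This settles the bound for $k<4$. Otherwise put
$$\eta=\frac s{2n},\qquad\lambda=\frac{\ln(2n/s)}s.$$
If $\lambda>1/3$, then $T<n<3\lambda n$ gives the bound. It also holds if $T<R$. So assume $\lambda\le1/3$ and $T\ge R$. Let $Z$ be the set of anchors and put $\tau=\tau_0+1$.

**A partition of unity.** Define
$$\omega(j)=\max\{0,\ e^{-\lambda\max\{0,j-s\}}-\eta\},\qquad W(x)=\sum_{u\in Z}\omega(d(u,x)),$$
and let $f_u(x)=\omega(d(u,x))/W(x)$ for $u\in Z$.

We have $\omega(j)=1-\eta\ge1/2$ for $j\le s$, and $\omega(j)=0$ for $j\ge2s$. Lemma 5 gives $W(x)\ge s/4$. Hence
$$\sum_{u\in Z}f_u(x)=1,\qquad f_u(x)\le\frac4s,\qquad |Z|\,\eta\le2W(x).\tag{3}$$

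Let $x,y$ be adjacent. The function $\omega+\eta$ changes by a factor of at most $e^\lambda$ between consecutive integers, so
$$\omega(d(u,y))\ge(1-\lambda)\,\omega(d(u,x))-\lambda\eta.$$
Exchange $x$ and $y$, sum over $u$, and use (3). This gives $W(x)\ge(1-3\lambda)W(y)$. Combining the two inequalities yields
$$f_u(x)-f_u(y)\le4\lambda f_u(x)+\frac{\lambda\eta}{W(x)}.\tag{4}$$

**Level sets are patches.** The set $Z$ is a union of classes of $c^{(\tau_0)}$. By (U1), $c^{(\tau)}_x$ therefore determines $W(x)$. So for each $\theta>0$,
$$A_{u,\theta}=\{x:f_u(x)>\theta\}$$
is a $\tau$-patch at $u$.

A node $x$ lies in $\partial A_{u,\theta}$ exactly when $f_u(y)\le\theta<f_u(x)$ for some neighbor $y$. These values of $\theta$ form an interval whose length is at most the right side of (4). Summing over $u$ and $x$ and using (3),
$$\sum_{u\in Z}\int_0^{4/s}|\partial A_{u,\theta}|\,d\theta\le6\lambda n.\tag{5}$$

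**Summing over patches.** Every anchor satisfies $|[u]_\tau|\le2n/s$. By (3), Lemma 4 and (5),
$$
\begin{aligned}
T-\tau-1&\le\sum_{r=\tau+2}^{T}\ \sum_{u\in Z}f_u(x_r)\\
&=\sum_{u\in Z}\int_0^{4/s}\big|\{r:\tau+2\le r\le T,\ x_r\in A_{u,\theta}\}\big|\,d\theta\\
&\le\sum_{u\in Z}\int_0^{4/s}\Big(3|\partial A_{u,\theta}|+2\log\frac{2n}s\Big)\,d\theta\\
&\le18\lambda n+\frac{8n}s\log\frac{2n}s.
\end{aligned}
$$
Since $s=\Theta(k)$ and $\tau=O(n/k+\log n)$, this is the claimed bound on $T$.

**From stabilization to separation.** Suppose $G$ and $H$ have the same histogram at iteration $T+1$. Every color of that iteration in $H$ then occurs in $G$. Each such color determines its predecessor at iteration $T$, and in $G$ each color at iteration $T$ has exactly one successor.

Hence iteration $T+1$ does not refine the partition of $G\sqcup H$. That partition is then stable forever, and each of its classes has equally many nodes in $G$ and $H$. The test never separates the two graphs. ∎
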